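# The Minimax Regret of Distributionally-Robust Policy Learning for Every Ambiguity Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment rule learned on one population is often deployed on another. Guarantees for this task have mostly been upper bounds, derived one ambiguity set at a time. We determine the minimax regret for all ambiguity sets at once. Fix a covariate distribution, a propensity score, any set of target distributions and any margin condition. Over classes of $2^d$ policies containing the Bayes rule, the minimax worst-case regret equals a single variational quantity, up to universal constants. This holds at every sample size and needs no overlap condition. Under overlap, the same rate is attained with estimated propensities whenever the doubly-robust score has root-mean-square bias $O(\sqrt{d/n})$. We also answer a question of Mandal (2026) on fast rates for group robustness. With $k$ equal groups and margin exponent $\alpha$, we find the optimal rate, up to logarithms, for every symmetric set of group weights. Relative to non-robust learning, the price is constant for CVaR, $\max\{k^{\alpha/(4+2\alpha)},(k/d)^{1/4}\}$ for $\chi^2$, and $k^{(1+\alpha)/(2+\alpha)}$ for KL. One policy attains all these rates without knowing the divergence, its radius or $\alpha$.

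## 1 Introduction

Policy learning uses records of past treatments and outcomes to decide who should be treated in the future. When past and future populations agree, its difficulty is well understood. For a class of complexity $d$ the optimal regret is about $\sqrt{d/n}$. It improves to $(d/n)^{(1+\alpha)/(2+\alpha)}$ if the class contains the Bayes rule and treatment effects satisfy a margin condition with exponent $\alpha$ (Kitagawa and Tetenov, 2018).

When the populations differ, the analyst specifies an *ambiguity set* of covariate distributions and asks for a policy that performs well on all of them. Divergence balls, reweightings of groups and families of subpopulations are all in use. Mandal (2026) recently studied whether fast rates survive this requirement for several such sets, and left the group-robust case open. Behind these cases lies a general question: *given an ambiguity set, what is the statistical price of being robust to it?*

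The size of the density ratios does not answer this question, and neither does the number of targets. A wrong decision is costly if the treatment effect is large where some target puts its mass. The decision is hard to correct if the learner cannot locate that effect. We show that the balance between these two features determines the minimax regret.

**Our Contributions.**

- We define a modulus $\Psi(n,d)$ and prove that it is the minimax regret up to universal constants, for every ambiguity set, margin condition and propensity score (Theorem 1). We know of no earlier characterization at this level of generality.
- We show that nuisance error and misspecification both act as an increase in $d$ (Theorem 2). In particular, fast rates survive a doubly-robust bias of order $n^{-1/2}$.
- For group robustness we give a second algorithm, which needs only the group proportions (Theorem 3). For equal groups it is optimal up to logarithms for all symmetric ambiguity sets simultaneously (Theorem 4).
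- We evaluate the modulus in two further settings (Corollary 1). For $2^\ell$ targets, the usual complexity $d+\ell$ improves to $d^{\alpha/(1+\alpha)}(d+\ell)^{1/(1+\alpha)}$. Under weak overlap we find the exact exponent.

**Related Work**

**Policy learning.** Regret analysis of treatment rules begins with Manski (2004). Kitagawa and Tetenov (2018) and Luedtke and Chambaz (2020) obtain fast rates, building on Tsybakov (2004) and Massart and Nédélec (2006). Athey and Wager (2021) analyze doubly-robust scores, and Jin et al. (2022) relax overlap. None of these works considers distribution shift.

**Distributionally robust learning.** Duchi and Namkoong (2021), Kallus et al. (2022), Si et al. (2023) and Aigner-Horev et al. (2026) study divergence balls that also perturb the outcome. Duchi et al. (2023) study shifts of the covariates alone under smoothness assumptions. Our criterion is the worst-case regret of Agarwal and Zhang (2022). For $2^\ell$ targets with density ratios at most $R$, they prove an excess of order $\sqrt{R(d+\ell)/n}$, with faster rates for squared loss. The closest work is Mandal (2026). We follow its setting and its fast-rate assumptions, but use none of its results.

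**Groups and multiple sources.** Tosh and Hsu (2022) and Sun et al. (2026) bound the excess risk on overlapping groups. Their bounds add the complexity of the groups to that of the class. They allow a different best predictor on each group, whereas our improvement uses a common Bayes rule. Hanashiro et al. (2026) study adaptive sampling under bounded noise. Our group lower bound hides a few informative groups among many weak ones, a device used in multitask learning by Hanneke and Kpotufe (2022) and Hanneke and Xu (2026).

**Estimation by testing.** Selection by pairwise tests is due to Le Cam (1973) and Birgé (1983), and moduli of continuity to Donoho and Liu (1991). The exponential moment in our modulus comes from the $\chi^2$ method of Ingster and Suslina (2003). Our tests use reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), which Liu et al. (2020) applied to converse bounds. We prove the testing lemmas we need and treat them as tools. Our claims of novelty concern the learning theorems.

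## 2 Setting

We observe $n$ independent copies of $(X,W,Y)$. Here $X\sim P$, the treatment $W\in\{0,1\}$ is independent of the potential outcomes given $X$, and $Y=Y(W)$. Write
$$m(x,w)=\mathbb E[Y(w)\mid X=x],\qquad \tau=m(\cdot,1)-m(\cdot,0),\qquad e(x)=\Pr(W=1\mid X=x).$$
We normalize so that $|Y(w)|\le1$ and $|\tau|\le1$. A policy is a measurable map $\pi:\mathcal X\to\{0,1\}$. A Bayes policy $\pi^\star$ is one with $(2\pi^\star-1)\tau=|\tau|$.

An *ambiguity set* $\mathcal Q$ is any nonempty set of distributions $Q\ll P$. Put $\|f\|_{\mathcal Q}=\sup_{Q\in\mathcal Q}\mathbb E_Q|f|$ and $V_Q(\pi)=\mathbb E_Q\,m(X,\pi(X))$. The worst-case regret is
$$\mathrm{Reg}(\pi)=\sup_{Q\in\mathcal Q}\{V_Q(\pi^\star)-V_Q(\pi)\}=\big\|\tau\,\mathbf 1\{\pi\ne\pi^\star\}\big\|_{\mathcal Q}.$$
It bounds the other two common criteria:

- The *welfare gap* $\inf_QV_Q(\pi^\star)-\inf_QV_Q(\pi)$ is at most $\mathrm{Reg}(\pi)$.
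- The *advantage gap* of Mandal (2026) replaces $V_Q(\pi)$ in this expression by $\mathbb E_Q[(2\pi-1)\tau]$. It is at most $2\,\mathrm{Reg}(\pi)$.

A *margin class* $\mathcal M$ is any nonempty set of measurable functions $\mu:\mathcal X\to[0,1]$ that is closed upward: if $\mu\in\mathcal M$ and $\mu\le\mu'\le1$, then $\mu'\in\mathcal M$. The requirement $|\tau|\in\mathcal M$ can express no restriction, a hard margin, or a Tsybakov condition under $P$, under each target or within each group.

**The modulus.** Let $\omega=2\min(e,1-e)$. For a measurable set $B$, a finitely supported prior $\nu$ on $\mathcal M$, and real $n,d>0$, define
$$\Lambda_n(B,\nu)=\log\mathbb E_{\mu,\mu'\sim\nu}\exp\Big(n\int_B\mu\mu'\,\omega\,dP\Big),$$
$$\Psi(n,d)=\sup\Big\{\min_{\mu\in\operatorname{supp}\nu}\|\mu\mathbf 1_B\|_{\mathcal Q}\ :\ \Lambda_n(B,\nu)\le d\Big\},$$
where $\mu,\mu'$ are independent. One can think of $B$ as a region where the decision is wrong and of $\mu$ as the unknown size of the effect there. Then $\Psi$ is the largest loss that can be arranged while two independent draws of the effect remain nearly orthogonal.

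**Labels.** We convert each observation to a label $\zeta\in\{-1,0,1\}$ in one of two ways.

*(K) Known propensity.* Keep the observation with probability $\omega(X)/\{2\Pr(W\mid X)\}$. If it is kept, draw $\zeta=\pm1$ with mean $(2W-1)Y$. Otherwise set $\zeta=0$. Put $c=1/2$ and $b=0$.

*(U) Unknown propensity.* Suppose $e\in[\kappa,1-\kappa]$. Take estimates $\hat e\in[\kappa,1-\kappa]$ and $\hat m\in[-1,1]$ from an independent sample, on which we condition. Form
$$\hat\Gamma=\hat m(X,1)-\hat m(X,0)+\frac{W-\hat e(X)}{\hat e(X)(1-\hat e(X))}\,(Y-\hat m(X,W)).$$
Since $|\hat\Gamma|\le3/\kappa$, we can put $c=\kappa/3$ and draw $\zeta=\pm1$ with mean $c\hat\Gamma$. The bias $b=\mathbb E[\hat\Gamma\mid X]-\tau$ equals
$$(\hat e-e)\Big\{\frac{(\hat m-m)(\cdot,1)}{\hat e}+\frac{(\hat m-m)(\cdot,0)}{1-\hat e}\Big\}.$$
In this case we set $\omega\equiv1$ throughout. By Lemma 1 below, this changes $\Psi$ by at most a factor $1/(2\kappa)$.

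In both cases
$$\Pr(\zeta=\pm1\mid X)=\tfrac12\,\omega(X)\{1\pm c(\tau+b)(X)\}.\tag{1}$$

> **Algorithm 1: Robust policy learning for an arbitrary ambiguity set**
>
> **Input:** labeled data $(X_i,\zeta_i)_{i\le n}$, a finite class $\Pi$, and $P,\mathcal Q,\mathcal M$. Put $N=c^2n/72$.
>
> 1. For each ordered pair $(\pi,\pi')$ in $\Pi$, let $B=\{\pi\ne\pi'\}$ and $\xi_i=(\pi'-\pi)(X_i)\zeta_i$. Carry out steps 2–4 for this pair.
> 2. Let $P_B$ be the law of $(X,\xi)$ in which $X\sim P$, and $\xi$ takes each of the values $\pm1$ with conditional probability $\omega\mathbf 1_B/2$ and is otherwise $0$. Let $\mathsf Kf=\frac16f+\frac56\mathbb E_{P_B}f$.
> 3. For $j=1,2,\dots$, let $\mathcal H_j=\{\mu\in\mathcal M:\|\mu\mathbf 1_B\|_{\mathcal Q}>\Psi(N,3j)\}$. Let $F_j$ be the element of least norm in the closed convex hull, in $L_2(P_B^n)$, of the functions $L_\mu=\prod_i(1+c\mu(X_i)\xi_i/6)$ with $\mu\in\mathcal H_j$.
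> 4. Let $T_j=\mathsf K^{\otimes n}(F_j^2)/\|F_j\|^2$, or $T_j=1$ if $\mathcal H_j$ is empty. Set $T_{\pi,\pi'}=\sum_j2^{-j}T_j$.
> 5. Return $\hat\pi\in\arg\min_\pi\max_{\pi'}T_{\pi,\pi'}$.

## 3 Analysis

**Assumption 1.** $P$ is atomless and $|\tau|\in\mathcal M$.

For an integer $d\ge1$, define
$$\mathfrak R(n,d)=\sup_{|\Pi|\le2^d}\ \inf_{\hat\pi}\ \sup\ \mathbb E\,\mathrm{Reg}(\hat\pi).$$
The infimum is over possibly randomized learners with values in $\Pi$ that know $P,e,\mathcal Q,\mathcal M$. The inner supremum is over outcome distributions with $|\tau|\in\mathcal M$ and a Bayes policy in $\Pi$.

**Theorem 1.** *There is a universal constant $C$ such that, for every atomless $P$, every $e$, $\mathcal Q$ and $\mathcal M$, and all $n,d\ge1$,*
$$\tfrac1{128}\,\Psi(n,d)\le\mathfrak R(n,d)\le C\,\Psi(n,d).$$
*The lower bound is witnessed by a class of VC dimension $d$. It has two extensions.*

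*(a) If $dQ/dP\le R$ for all $Q\in\mathcal Q$ and $d\ge16\log(32R/\Psi(n,d))$, it also holds for learners that may output any policy.*

*(b) If $e\in[\kappa,1-\kappa]$, the welfare gap obeys the lower bound $\kappa\Psi(n,d)/64$.*

The upper bound is a special case of the next result, in which $\Pi$ need not contain a Bayes policy.

**Theorem 2.** *Suppose Assumption 1 holds and $|\Pi|\le2^d$ with $d\ge1$. Let*
$$\Delta=\mathbb E[\omega b^2]+\min_{\pi\in\Pi}\mathbb E[\omega\tau^2\mathbf 1\{\pi\ne\pi^\star\}].$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(\hat\pi)\le Cc^{-2}\,\Psi\big(n,\ d+\log(1/\delta)+n\Delta\big),$$
*where $C$ is universal.*

The algorithm uses neither $\delta$ nor $\Delta$. Lemma 1 gives $\Psi(n,ad)\le a\Psi(n,d)$ for $a\ge1$, and two consequences follow.

First, under overlap, estimating the propensity costs only a constant factor if $\|b\|_{L_2(P)}=O(\sqrt{d/n})$. It suffices that the product of the $L_4$ errors of $\hat e$ and $\hat m$ be $O(n^{-1/2})$, even when $\Psi$ is much smaller than $n^{-1/2}$. By comparison, the bound stated by Mandal (2026) adds the product of the $L_2$ errors to the regret.

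Second, let $\Pi$ have VC dimension $v\le n$ and contain $\pi^\star$. It has a $(v/n)$-cover in $L_1(P)$ of log-size $O(v\log(2n/v))$ (Haussler, 1995). Applying Theorem 2 to the cover shows that $\Psi(n,v)$ is the minimax regret for VC classes up to a factor $O(\log(2n/v))$.

**Proof sketch.** For the lower bound we cut $B$ into $d$ pieces that are equally costly for every $\mu$ in the prior, and give each piece a random sign. The information in the sample about these signs is at most $\Lambda_n$.

For the upper bound, suppose $\mathrm{Reg}(\pi)>\Psi(N,3j)$. By the definition of $\Psi$, every mixture of effects on $\{\pi\ne\pi^\star\}$ that is this costly has a likelihood ratio of large $L_2$ norm. Projection gives one function $F_j$ with a large mean under all such effects. Squaring and smoothing it gives a statistic that is large with high probability. The statistic remains small when $\pi$ is optimal, whatever the unknown effect size. Bias and misspecification are handled by a change of measure. Appendix A gives the details.

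## 4 Group-Robust Policy Learning

We now consider groups $S_1,\dots,S_k\subseteq\mathcal X$, which may overlap. Their masses $p_g=P(S_g)>0$ are known, but $P$ is otherwise unknown. We use the labels (U).

**Assumption 2.** There are $\alpha\ge0$ and $C_0\ge1$ such that $P(|\tau|\le t\mid S_g)\le C_0t^\alpha$ for all $t>0$ and all $g$.

Write $\gamma=(1+\alpha)/(2+\alpha)$. The case $\alpha=0$ imposes no restriction.

The next algorithm pools the groups on which two policies often disagree. The pooled set is chosen from the covariates alone, so testing on it costs no union bound over sets of groups. On the remainder there are few disagreements, so the union bound is cheap.

> **Algorithm 2: Group-robust policy learning**
>
> 1. For each ordered pair $(\pi,\pi')$ let $\xi_i=(\pi'-\pi)(X_i)\zeta_i$ and $N_g=\{i:X_i\in S_g,\ \pi(X_i)\ne\pi'(X_i)\}$.
> 2. For each $\theta\in\{1/n,2/n,\dots,1\}$, start from $V=\emptyset$. While some $g$ has $|N_g\setminus V|\ge a_g:=4n\theta p_g+2\log(2k)$, add $N_g$ to $V$ for the first such $g$.
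> 3. Put $U_\emptyset=V$, and $U_I=\bigcup_{g\in I}N_g\setminus V$ for nonempty $I\subseteq[k]$.
> 4. Return a policy $\hat\pi$ minimizing the score
> $$\max_{\pi',\theta,I}\Big\{|U_I|^{-1/2}\sum_{i\in U_I}\xi_i-\sqrt{2|I|\log(2k)}\Big\},$$
> where the first term is $0$ if $U_I$ is empty.

### 4.1 Analysis

For $I\subseteq[k]$ put $S_I=\bigcup_{g\in I}S_g$ and $p_I=\sum_{g\in I}p_g$.

**Theorem 3.** *Suppose Assumption 2 holds and $|\Pi|\le2^d$ with $d\ge1$. Let*
$$D=d+\log(n/\delta)+n\,\mathbb E[b^2]+n\min_{\pi\in\Pi}P(\pi\ne\pi^\star),\qquad D_I=D+|I|\log(2k).$$
*With probability at least $1-\delta$, Algorithm 2 satisfies, for all nonempty $I\subseteq[k]$,*
$$\frac{\mathbb E_P\big[|\tau|\mathbf 1\{\hat\pi\ne\pi^\star\}\mathbf 1_{S_I}\big]}{p_I}\le C\Big[\Big(\frac{D^\alpha D_I}{(np_I)^{1+\alpha}}\Big)^{1/(2+\alpha)}+\frac{D_I}{np_I}\Big].$$
*The constant depends only on $\kappa$, $\alpha$ and $C_0$.*

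Now let the groups partition $\mathcal X$ with $p_g=1/k$. Let $\mathcal U$ be any nonempty permutation-invariant set of probability vectors, such as an $f$-divergence ball around the uniform vector. The targets are $\sum_gq_gP(\cdot\mid S_g)$ for $q\in\mathcal U$. For $s\in[k]$ define
$$\phi(s)=\sup_{q\in\mathcal U}\sum_{g\le s}q_g,\qquad k_s=\min\{k,\max(s,s^2/d)\},\qquad \psi(s)=\frac{k_s}{s}\Big(\frac{dk}{nk_s}\Big)^\gamma .$$

**Theorem 4.** *Let $d\ge1$ be an integer and suppose $n/k\ge\max\{d,(k/d)^{\alpha/2}\}$.*

*(a) Suppose Assumption 2 holds, $\pi^\star\in\Pi$, $|\Pi|\le2^d$ and $\mathbb E[b^2]\le d/n$. Run Algorithm 2 with $\mathcal X$ added as an extra group. With probability at least $1-1/n$, simultaneously for all $\mathcal U$,*
$$\mathrm{Reg}(\hat\pi)\le C\log^2(2n)\,\max_s\phi(s)\psi(s),$$
*where $C$ depends only on $\kappa,\alpha,C_0$.*

*(b) For every $\mathcal U$, every $e$ and every atomless $P$, there is a class $\Pi$ of $2^d$ policies with the following property. Every learner with values in $\Pi$ has expected regret at least $C^{-1}\max_s\phi(s)\psi(s)$ on some instance satisfying Assumption 2 and $\pi^\star\in\Pi$. Here $C$ is universal. The same bound holds for the advantage gap.*

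For a fixed radius or CVaR level, this gives the following minimax rates, up to logarithms.

| Ambiguity set | Minimax regret | At $\alpha=0$ |
|---|---|---|
| CVaR | $(d/n)^\gamma$ | $\sqrt{d/n}$ |
| $\chi^2$ | $(d/n)^\gamma\max\{k^{\alpha/(4+2\alpha)},(k/d)^{1/4}\}$ | $\sqrt{(d+\sqrt{dk})/n}$ |
| KL, or worst group | $(dk/n)^\gamma$ | $\sqrt{dk/n}$ |

Mandal (2026) gives the bound $\tilde O(\sqrt{dk/n})$ for all three sets, without assuming $\pi^\star\in\Pi$. That paper asks whether the dependence on $k$ can be improved and how it interacts with a margin. The table answers both questions when $\pi^\star\in\Pi$. The dependence disappears for CVaR, falls to a fourth root for $\chi^2$ without a margin, and cannot be improved beyond logarithms for KL. A single policy attains all three rows, so the radius does not have to be chosen.

The $\chi^2$ row also shows why $\Psi$ must involve priors. Under overlap and with $\alpha=0$, point masses give only $O(\sqrt{d/n})$, by Cauchy–Schwarz. They miss the factor $(k/d)^{1/4}$.

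## 5 Fast Rates under a Margin Condition

The modulus can often be bounded by conditioning and Jensen's inequality. Say that $\mu$ has *margin $\alpha$ under $Q$* if $Q(\mu\le t)\le C_0t^\alpha$ for all $t>0$. Below, $\lesssim$ and $\asymp$ hide constants depending only on $\alpha$, $C_0$, the constants describing $e$ and, in (b), $R$.

**Corollary 1.** *Let $P$ be atomless, $d\le n$, and $dQ/dP\le R$ for all $Q\in\mathcal Q$.*

*(a) Suppose $e\in[\kappa,1-\kappa]$, $|\mathcal Q|\le2^\ell$, and $\mathcal M$ consists of the functions with margin $\alpha$ under every $Q\in\mathcal Q$. Then*
$$\mathfrak R(n,d)\lesssim\big(d^\alpha(d+\ell)(R/n)^{1+\alpha}\big)^{1/(2+\alpha)}.$$

*(b) Suppose $P\in\mathcal Q$, and $\mathcal M$ consists of the functions with margin $\alpha$ under $P$. Suppose also that $c_1w^\beta\le P(\omega\le w)\le C_1w^\beta$ for $0<w\le1$. Then*
$$\mathfrak R(n,d)\asymp\begin{cases}(d/n)^{(1+\alpha)/(2+\alpha+\alpha/\beta)},&\beta>1,\\ (d/n)^{\beta/(1+\beta)},&0<\beta<1.\end{cases}$$

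In (a), adding the two complexities would give $(R(d+\ell)/n)^\gamma$. Our bound is smaller by the factor $(1+\ell/d)^{\alpha/(2+\alpha)}$. It is sharp up to logarithms in the setting of Theorem 4, when the targets are the unions of $s$ groups and $d\le s\le\sqrt{dk}$. Part (b) shows that a margin condition gives no benefit once overlap is weak enough.

## 6 Conclusion and Future Work

One modulus determines the minimax regret of robust policy learning, whatever the ambiguity set, the margin condition and the propensity score. For group robustness, a rule that needs no tuning attains the resulting rates up to logarithms. Three questions remain.

- **Misspecified classes.** Theorem 2 tolerates misspecification, but we have no matching lower bound when $\Delta$ is much larger than $d/n$.
- **Unknown covariate distributions.** Algorithm 1 uses $P$, as would be available from a census or administrative register. We remove this requirement only for groups.
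- **Computation.** Both algorithms enumerate pairs of policies, and neither is efficient as stated.

**Limitations.** Theorem 1 concerns the hardest class of a given size, and a particular class may be easier. Our lower bounds cover the advantage gap only in the group model; elsewhere that gap may be smaller than $\mathrm{Reg}$. We assume bounded outcomes and no unmeasured confounding.

# Appendix

## A Proofs of Theorems 1 and 2

### A.1 The Upper Bound

**Proof of Theorem 2.** Let $\pi^\circ\in\Pi$ attain the minimum in $\Delta$. Let $\overline{\Pr}$ be the *ideal law*, obtained by replacing $\tau+b$ in (1) with $\bar\tau=(2\pi^\circ-1)|\tau|$.

We have $\tau+b-\bar\tau=b+2\tau\mathbf 1\{\pi^\circ\ne\pi^\star\}$ and $c\le1/2$. So the $\chi^2$ divergence of one actual observation from one ideal observation is
$$\mathbb E\,\frac{\omega c^2(\tau+b-\bar\tau)^2}{1-c^2\bar\tau^2}\le\tfrac13\mathbb E\big[\omega(2b^2+8\tau^2\mathbf 1\{\pi^\circ\ne\pi^\star\})\big]\le3\Delta .$$
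By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\Pr(\mathcal E)^2\le\exp(3n\Delta)\,\overline{\Pr}(\mathcal E).\tag{2}$$

We now work under the ideal law, in the notation of Lemma 2. For a pair $(\pi^\circ,\pi')$, the observation $(X,\xi)$ has law $P_{-|\tau|}$. For a pair $(\pi,\pi^\circ)$, it has law $P_{|\tau|}$.

Fix an integer $j\ge1$. By Lemma 2(i) and Markov's inequality,
$$\overline{\Pr}\big(\max_{\pi'}T_{\pi^\circ,\pi'}\ge\exp(j)\big)\le|\Pi|\exp(-j).$$
Call $\pi$ *bad* if $\|\tau\mathbf 1\{\pi\ne\pi^\circ\}\|_{\mathcal Q}>\Psi(N,3j)$. In that case $|\tau|\in\mathcal H_j$ for the pair $(\pi,\pi^\circ)$. Lemma 2(ii) and $T_{\pi,\pi^\circ}\ge2^{-j}T_j$ give
$$\overline{\Pr}\big(T_{\pi,\pi^\circ}<\exp(j)\big)\le2^j\exp(j-3j)\le\exp(-j).$$
If none of these events occurs, every bad policy has a larger score than $\pi^\circ$. Hence $\hat\pi$ is bad with ideal probability at most $2|\Pi|\exp(-j)$.

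Take $j=\lceil d+\log2+2\log(1/\delta)+3n\Delta\rceil$. By (2), $\hat\pi$ is bad with actual probability at most $\delta$.

The point mass at $|\tau|$, with $B=\{\pi^\circ\ne\pi^\star\}$, has $\Lambda_N\le N\Delta\le3j$. Therefore $\mathrm{Reg}(\pi^\circ)\le\Psi(N,3j)$. The triangle inequality gives $\mathrm{Reg}(\hat\pi)\le2\Psi(N,3j)$ whenever $\hat\pi$ is not bad. Lemma 1 finishes the proof. ∎

**Lemma 1 (Scaling).** *If $P$ is atomless and $a,a'\ge1$, then $\Psi(n/a,a'd)\le aa'\,\Psi(n,d)$.*

*Proof.* Suppose $\Lambda_{n/a}(B,\nu)\le a'd$. Jensen's inequality gives $\Lambda_{n/(aa')}(B,\nu)\le d$. For each $\mu$ in the support of $\nu$, choose $Q_\mu\in\mathcal Q$ nearly attaining $\|\mu\mathbf 1_B\|_{\mathcal Q}$.

The finitely many measures $\mu\mu'\omega\,dP$ and $\mu\,dQ_\mu$ are finite and atomless. By Lyapunov's convexity theorem, some $B'\subseteq B$ carries exactly a fraction $1/(aa')$ of the mass of $B$ under each of them. Then $\Lambda_n(B',\nu)\le d$ and $\|\mu\mathbf 1_{B'}\|_{\mathcal Q}\ge\mathbb E_{Q_\mu}[\mu\mathbf 1_B]/(aa')$. ∎

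**Lemma 2 (Pairwise statistics).** *Fix a pair of policies. For $f:\mathcal X\to[-1,1]$, let $P_f=(1+cf(X)\xi)P_B$, and let $\mathbb E_f$ denote expectation under $P_f^n$. Then:*

*(i) $\mathbb E_{-\mu}T_j\le1$ for every $\mu:\mathcal X\to[0,1]$;*

*(ii) $\mathbb E_\mu[1/T_j]\le\exp(-3j)$ for every $\mu\in\mathcal H_j$.*

*Proof.* Assume $\mathcal H_j$ is nonempty and write $F=F_j$. We may take $(5/6)^n\le F\le(7/6)^n$. Inner products are in $L_2(P_B^n)$. For bounded $G$,
$$\mathbb E_f[\mathsf K^{\otimes n}G]=\mathbb E_{f/6}G=\langle G,L_f\rangle .$$

(i) Odd moments of $\xi$ given $X$ vanish under $P_B$. So for $\mu_1,\mu_2\in\mathcal H_j$,
$$\langle L_{\mu_1}L_{\mu_2},L_{-\mu}\rangle=\Big(1+\frac{c^2}{36}\int_B(\mu_1\mu_2-\mu\mu_1-\mu\mu_2)\,\omega\,dP\Big)^n\le\langle L_{\mu_1},L_{\mu_2}\rangle .$$
Taking convex combinations and $L_2$ limits gives $\langle F^2,L_{-\mu}\rangle\le\|F\|^2$, which is (i).

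(ii) Since $1+x\ge\exp(x/2)$ on $[0,1]$, we have $\langle L_\mu,L_{\mu'}\rangle\ge\exp(N\int_B\mu\mu'\omega\,dP)$. By the definition of $\Psi$, every finitely supported prior $\nu$ on $\mathcal H_j$ has $\Lambda_N(B,\nu)>3j$. Hence $\|F\|^2\ge\exp(3j)$.

Because $F$ has least norm in a closed convex set containing $L_\mu$, we have $\langle F,L_\mu\rangle\ge\|F\|^2$. Lemma 3 now gives
$$\mathbb E_\mu[1/T_j]\le\frac{\|F\|^2}{\langle F,L_\mu\rangle^2}\le\frac1{\|F\|^2}\le\exp(-3j).\qquad∎$$

**Lemma 3 (Reverse hypercontractivity).** *Let $P_0$ and $P_1=(1+h)P_0$ be probability measures with $|h|\le1$. Let $P'=(1+h/6)P_0$ and $\mathsf Kf=\frac16f+\frac56\mathbb E_{P_0}f$. If $F>0$ is bounded away from $0$ and $\infty$, then*
$$\mathbb E_{P_1^n}\big[1/\mathsf K^{\otimes n}(F^2)\big]\le(\mathbb E_{P'^n}F)^{-2}.$$

*Proof.* First let $n=1$, and normalize so that $\mathbb E_{P'}F=1$. Put $U=\mathsf KF$, $\sigma^2=\operatorname{Var}_{P_0}F$ and $v=5\sigma^2/6$. Convexity of the square gives $\mathsf K(F^2)\ge U^2+v$. Moreover,
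$$\mathbb E_{P_1}U=1,\qquad\operatorname{Var}_{P_1}U\le\frac{2\sigma^2}{36},\qquad U\ge\tfrac56\,\mathbb E_{P_0}F\ge\tfrac57 .$$
For $x\ge5/7$, the function $g(x)=1/(x^2+v)$ satisfies
$$g''(x)\le6(x^2+v)^{-2}\le6(7/5)^4(1+v)^{-2}.$$
Taylor expansion at $1$ gives
$$\mathbb E_{P_1}g(U)\le\frac1{1+v}+\frac{(7/5)^4\sigma^2}{6(1+v)^2}\le\frac1{1+v}+\frac{v}{(1+v)^2}\le1,$$
where we used $(7/5)^4<5$.

For general $n$, write $F=F(z,y)$ with $z$ the first coordinate. Put $G(z,y)=\{\mathsf K^{\otimes(n-1)}F(z,\cdot)^2(y)\}^{1/2}$ and $\bar F(y)=\mathbb E_{z\sim P'}F(z,y)$. The case $n=1$, followed by Minkowski's integral inequality, gives
$$\mathbb E_{z\sim P_1}\big[1/\mathsf K^{\otimes n}(F^2)(z,y)\big]\le\big(\mathbb E_{z\sim P'}G(z,y)\big)^{-2}\le1/\mathsf K^{\otimes(n-1)}(\bar F^2)(y).$$
Integrate over $y$ and apply the induction hypothesis to $\bar F$. ∎

### A.2 The Characterization

**Proof of Theorem 1.** For the upper bound, use labels (K), so that $\Delta=0$. Theorem 2 and Lemma 1 give $\mathrm{Reg}(\hat\pi)\le C(1+\log(1/\delta))\Psi(n,d)$ with probability at least $1-\delta$, for every $\delta$. Integrating proves the claim.

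For the lower bound, assume $\Psi(n,d)>0$ and put $\varepsilon=\Psi(n,d)/32$. By Lemma 1, there is a pair $(B,\nu)$ with $\Lambda_n(B,\nu)\le d/16$ and $\|\mu\mathbf 1_B\|_{\mathcal Q}>\varepsilon$ on the support of $\nu$.

Given a policy $\pi$ equal to $1$ off $B$, and given $\mu$, define a law $P_{\pi,\mu}$ with outcomes $\pm1$ as follows.

- Off $B$, set $m(x,1)=1$ and $m(x,0)=0$.
- On $B$, give the more likely treatment mean $0$. Give the other treatment mean $\pm\mu(x)$, with the sign that makes $\pi$ a Bayes policy.

Then $|\tau|=\mu\mathbf 1_B+\mathbf 1_{B^c}$, which lies in $\mathcal M$ by upward closure.

Let $P_0$ be the same law with both means equal to $0$ on $B$. The less likely treatment has conditional probability $\omega/2$. So the likelihood ratios of $P_{\pi,\mu}$ and $P_{\pi,\mu'}$ have inner product $1+\frac12\int_B\mu\mu'\omega\,dP$ in $L_2(P_0)$. Since $\mathrm{KL}\le\log(1+\chi^2)$,
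$$\mathrm{KL}\big(\mathbb E_{\mu\sim\nu}P_{\pi,\mu}^n\,\|\,P_0^n\big)\le\Lambda_n(B,\nu)\le d/16 .$$
Lemma 4 gives the lower bound and extension (a).

For (b), put $\varepsilon=\kappa\Psi(n,d)/16$. By Lemma 1 we can choose $(B,\nu)$ with $\Lambda_{n/(2\kappa)}(B,\nu)\le d/16$ and $\|\mu\mathbf 1_B\|_{\mathcal Q}>\varepsilon$. Set
$$m(x,\pi(x))=0,\qquad m(x,1-\pi(x))=-(\mu\mathbf 1_B+\mathbf 1_{B^c})(x),$$
and let $P_0$ be the law obtained by taking $\mu=0$.

The inner product of likelihood ratios is now at most $1+\int_B\mu\mu'\,dP\le1+(2\kappa)^{-1}\int_B\mu\mu'\omega\,dP$. So Lemma 4 applies again. On these instances $V_Q(\pi^\star)=0$ for every $Q$, and the welfare gap equals $\mathrm{Reg}$. ∎

**Lemma 4 (Random signs).** *Let $P$ be atomless, and let $\nu$ be finitely supported with $\|\mu\mathbf 1_B\|_{\mathcal Q}>\varepsilon>0$ on its support. Suppose that, for each $\mu$ in the support and each policy $\pi$ equal to $1$ off $B$, there is a law $P_{\pi,\mu}$ with Bayes policy $\pi$ and with $|\tau|=\mu$ on $B$. Suppose also that, for some fixed $P_0$ and all such $\pi$,*
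$$\mathrm{KL}(\mathbb E_\nu P_{\pi,\mu}^n\|P_0^n)\le d/16 .$$
*Then there is a class $\Pi$ of $2^d$ policies, of VC dimension $d$, such that every learner with values in $\Pi$ has expected regret at least $\varepsilon/4$ under some $P_{\pi,\mu}$ with $\pi\in\Pi$. If $dQ/dP\le R$ on $\mathcal Q$ and $d\ge16\log(R/\varepsilon)$, this holds for all learners.*

*Proof.* For each $\mu$, choose $Q_\mu\in\mathcal Q$ and a simple function $v_\mu$ with
$$0\le v_\mu\le\mu\mathbf 1_B\,dQ_\mu/dP,\qquad\int v_\mu\,dP\ge\varepsilon .$$
Partition $B$ into finitely many cells on which all the $v_\mu$ are constant. Split each cell into $d$ pieces of equal $P$-mass, and let $B_j$ be the union of the $j$th pieces. For $\sigma\in\{0,1\}^d$, let $\pi_\sigma$ equal $\sigma_j$ on $B_j$ and $1$ off $B$. These policies form $\Pi$.

Draw $\sigma$ uniformly and, independently, $\mu\sim\nu$. Draw the data $\mathcal D$ from $P_{\pi_\sigma,\mu}^n$. The hypothesis gives $I(\sigma;\mathcal D)\le d/16$.

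Given $\mu$, independently draw a cell $A$ with probability proportional to $\int_Av_\mu\,dP$. Then draw $X_j'\sim P(\cdot\mid A\cap B_j)$ for each $j$, and put $\hat\sigma_j=\hat\pi(X_j')$. By construction,
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\mathbb E\int v_\mu\mathbf 1\{\hat\pi\ne\pi_\sigma\}\,dP\ge\frac\varepsilon d\sum_j\Pr(\hat\sigma_j\ne\sigma_j).$$

If $\hat\pi\in\Pi$, then $\hat\sigma$ is determined by $\hat\pi$, so $I(\sigma;\hat\sigma)\le d/16$. For a general learner, $\hat\sigma$ is a randomized function of $(\mathcal D,A)$. Given $\mu$, each cell has probability at most $R/\varepsilon$ times its $P$-mass. Hence
$$I(\sigma;\hat\sigma)\le I(\sigma;\mathcal D)+I(\mu;A)\le d/16+\log(R/\varepsilon)\le d/8 .$$

In either case, independence of the $\sigma_j$ and the inequalities of Fano and Pinsker give
$$\sum_j2\big(\tfrac12-\Pr(\hat\sigma_j\ne\sigma_j)\big)^2\le\sum_jI(\sigma_j;\hat\sigma_j)\le d/8 .$$
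The average error probability is therefore at least $1/4$. ∎

## B Group-Robust Policy Learning

**Proof of Theorem 3.** Let $\pi^\circ$ minimize $P(\pi\ne\pi^\star)$ over $\Pi$. We work under the ideal law of Appendix A.1, with $\omega\equiv1$. Fix $u\ge1$ and put
$$\ell_I=u+|I|\log(2k),\qquad r(U)=\sum_{i\in U}|\tau(X_i)| .$$
For each grid value $\theta$, let $G_\theta$ be the union of the sets $\{|\tau|\le t\}$ over those $t>0$ with $\min(1,C_0t^\alpha)\le\theta$. Assumption 2 gives $P(G_\theta\mid S_g)\le\theta$.

*Step 1: concentration.* Consider the following inequalities, for all $\pi,\theta,I$. The sets and labels are those of the pair $(\pi,\pi^\circ)$.
$$\sum_{i\in U_I}\xi_i\ge c\,r(U_I)-\sqrt{2|U_I|\ell_I},\tag{3}$$
$$\#\{i:X_i\in S_I\cap G_\theta\}\le2n\theta p_I+\ell_I,\tag{4}$$
$$n\,\mathbb E_P\big[|\tau|\mathbf 1\{\pi\ne\pi^\circ\}\mathbf 1_{S_I}\big]\le2\,r\Big(\bigcup_{g\in I}N_g\Big)+2\ell_I.\tag{5}$$
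Each fails with probability at most $\exp(-\ell_I)$. For (3), condition on the covariates, which determine $U_I$, and apply Hoeffding's inequality. For (4) and (5), apply the Chernoff bound for $[0,1]$-valued variables with parameter $1$ and $-1$ respectively.

Since $\sum_I(2k)^{-|I|}\le2$, all these inequalities hold outside an event of probability $6n|\Pi|\exp(-u)$. Assume that they hold.

*Step 2: the selected policy.* Reversing a pair preserves its sets and negates its labels. So (3) shows that $\pi^\circ$ has score at most $\sqrt{2u}$. The same is then true of $\hat\pi$. Applying (3) to the pair $(\hat\pi,\pi^\circ)$ gives
$$c\,r(U_I)\le3\sqrt{2|U_I|\ell_I}\qquad\text{for all }\theta\text{ and }I.\tag{6}$$

*Step 3: the pooled set.* Fix $t\in(0,1]$, and let $\theta$ be the least grid value that is at least $\min(1,C_0t^\alpha)$. Let $J$ be the set of groups added in building $V$. Then
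$$|V|\ge\sum_{g\in J}a_g=4n\theta p_J+2|J|\log(2k).$$
By (4), at most $|V|/2+u$ points of $V$ lie in $G_\theta$. Hence $r(V)\ge t(|V|/2-u)$.

If $|V|\le4u$, then $r(V)\le4u$. Otherwise $|V|\le4r(V)/t$, and (6) with $I=\emptyset$ gives $r(V)\le72u/(c^2t)$.

*Step 4: the remainder.* For nonempty $I$, the stopping rule gives $|U_I|\le\sum_{g\in I}a_g\lesssim np_It^\alpha+\ell_I$. Combining this with (5), (6) and Step 3 yields
$$n\,\mathbb E_P\big[|\tau|\mathbf 1\{\hat\pi\ne\pi^\circ\}\mathbf 1_{S_I}\big]\lesssim\frac ut+\sqrt{\ell_I\,np_It^\alpha}+\ell_I .$$
Take $t=(u^2/(\ell_Inp_I))^{1/(2+\alpha)}$ if this is at most $1$. Otherwise $np_I\le u$, and the left side is at most $\ell_I$. In both cases we obtain the claimed form of bound, with $\pi^\circ,u,\ell_I$ in place of $\pi^\star,D,D_I$.

Finally, take $u$ to be a large constant multiple of $D$. By (2), the failure probability under the actual law is at most $\delta$. Replacing $\pi^\circ$ by $\pi^\star$ adds at most $P(\pi^\circ\ne\pi^\star)/p_I\le D/(np_I)$. ∎

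**Proof of Theorem 4.** Write $n_0=n/k$.

(a) The added group $\mathcal X$ satisfies Assumption 2, being a mixture of the others. With $\delta=1/n$ we have $D\lesssim d\log(2n)$ and $D_I\lesssim\max(d,|I|)\log(2n)$. Let $\mathcal E_1\ge\dots\ge\mathcal E_k$ be the conditional regrets of $\hat\pi$ on the groups, in decreasing order. We claim that
$$\mathcal E_s\lesssim\log(2n)\,\psi(s).$$

If $k_s=k$, apply Theorem 3 to the group $\mathcal X$. This gives $\frac1k\sum_g\mathcal E_g\lesssim\log(2n)(d/n)^\gamma$, and the claim follows.

If $k_s<k$, apply Theorem 3 to the $s$ worst groups. With $d_s=\max(d,s)$,
$$\mathcal E_s\lesssim\log(2n)\Big[\Big(\frac{d^\alpha d_s}{(sn_0)^{1+\alpha}}\Big)^{1/(2+\alpha)}+\frac{d_s}{sn_0}\Big].$$
The first term in brackets equals $\psi(s)$. It dominates the second exactly when $d_s^{1+\alpha}\le d^\alpha sn_0$. For $s\le d$ this follows from $n_0\ge d$. For $d<s<\sqrt{dk}$ it follows from $n_0\ge(k/d)^{\alpha/2}$. This proves the claim.

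Any $q\in\mathcal U$ gives weight at most $\phi(2^j)$ to the groups with ranks in $[2^j,2^{j+1})$. Hence $\mathrm{Reg}(\hat\pi)\le\sum_j\phi(2^j)\mathcal E_{2^j}$, which proves (a).

(b) Fix a maximizing $s$, and put
$$K=\lfloor k_s\rfloor,\qquad t=\Big(\frac d{n_0K}\Big)^{1/(2+\alpha)},\qquad h=\frac{Kt}s,\qquad y=\frac{t^\alpha}{32}.$$
We have $t\le h\le1$. Indeed, if $K=s$, then $h=t\le1$. If $K>s$, then $K\le s^2/d$, and so $h^{2+\alpha}\le(K/d)^{\alpha/2}/n_0\le1$.

In each group choose disjoint sets $B_g,B_g'$, each of conditional mass $y$. Let $B=\bigcup_{g\le K}B_g$. Draw a uniformly random $s$-subset $I$ of $[K]$. For a policy $\pi$ equal to $1$ off $B$, let $\tau$ have the sign of $2\pi-1$ and the following size:

- for $g\in I$, $|\tau|=h$ on $B_g$ and $|\tau|=t$ on $B_g'$;
- for $g\notin I$, $|\tau|=t$ on $B_g$ and $|\tau|=h$ on $B_g'$;
- elsewhere, $|\tau|=1$.

Assumption 2 holds, because $|\tau|\ge t$ everywhere and $|\tau|<1$ on conditional mass at most $t^\alpha$. Also, $\mathbb E[|\tau|\mid S_g]$ is the same for all $g$. So the advantage gap equals $2\,\mathrm{Reg}$ on these instances.

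Let the outcomes be $\pm1$ with mean $(2W-1)\tau(X)/2$. Let $P_0$ be the law of this form whose effect $\tau_0$ is $0$ on $B$, and agrees off $B$ with the construction for $I=\emptyset$. For two draws $I,I'$ with the same $\pi$, the product $(\tau-\tau_0)(\tau'-\tau_0)$ is nonnegative. The likelihood ratios therefore have inner product at most
$$1+\frac13\int(\tau-\tau_0)(\tau'-\tau_0)\,dP\le1+\frac y{3k}\big(Kt^2+2sth+2h^2|I\cap I'|\big).$$
Since $sh=Kt$ and $n_0yKt^2=d/32$,
$$\mathrm{KL}(\mathbb E_IP_{\pi,I}^n\|P_0^n)\le\frac d{32}+\log\mathbb E\exp(\lambda|I\cap I'|),\qquad\lambda=\frac{dK}{48s^2}.$$

If $K=s$, the last term equals $d/48$. Otherwise $\lambda\le1/48$. Hoeffding's (1963) comparison of sampling with and without replacement gives
$$\mathbb E\exp(\lambda|I\cap I'|)\le\big(1+\tfrac sK(\exp\lambda-1)\big)^s,$$
so the last term is at most $(s^2/K)(\exp\lambda-1)\le d/32$. In both cases the divergence is at most $d/16$.

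By symmetry of $\mathcal U$, we have $\|\tau\mathbf 1_B\|_{\mathcal Q}\ge\phi(s)\,yh\ge\phi(s)\psi(s)/64$. Lemma 4 completes the proof. ∎

**Derivation of the table.** Write $\psi(s)=(d/n)^\gamma k^\gamma k_s^{1-\gamma}/s$.

*CVaR at level $a$.* Here $\phi(s)=\min\{1,s/(ak)\}$. Since $k_s\le k$, we have $\phi\psi\le(d/n)^\gamma/a$. The choice $s=k$ gives $(d/n)^\gamma$.

*$\chi^2$ ball.* Cauchy–Schwarz gives $\phi(s)\lesssim\sqrt{s/k}$. Mixing the uniform vector with the uniform vector on $s$ groups, with weight of order $\sqrt{s/k}$, gives the reverse inequality. The function $\sqrt{s/k}\,\psi(s)$ is nonincreasing for $s\le d$ and for $s\ge\sqrt{dk}$, and is a power of $s$ in between. Up to constants, its maximum is therefore at $s=1$ or, when $d\le k$, at $s\approx\sqrt{dk}$. These give the two terms in the table.

*KL ball of radius $\rho$, and worst group.* Since $k_s\le s^2$ and $\gamma\ge1/2$, we have $\psi(s)\le\psi(1)=(dk/n)^\gamma$. Convexity of the divergence gives $\phi(1)\ge\min\{1,\rho/\log k\}$. For the worst group, $\phi(1)=1$.

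## C Proof of Corollary 1

By Theorem 1, it suffices to bound $\Psi$. Let $\Lambda_n(B,\nu)\le d$, and put $\bar\mu=\mathbb E_\nu\mu$. Jensen's inequality gives
$$\int_B\bar\mu^2\omega\,dP\le d/n.\tag{7}$$
If $\bar\mu(x)\le t$, then $\mu(x)\le2t$ with $\nu$-probability at least $1/2$. So for any $Q$ under which the functions in $\mathcal M$ have margin $\alpha$,
$$Q(\bar\mu\le t)\le2C_0(2t)^\alpha.\tag{8}$$

(a) Assign to each $\mu$ a target attaining $\|\mu\mathbf 1_B\|_{\mathcal Q}$. Let $\nu_Q$ be the probability that $Q$ is assigned, and let $\bar\mu_Q$ be the conditional mean of $\mu$ on that event.

Restrict the expectation in $\Lambda_n$ to pairs that are both assigned to $Q$. Jensen's inequality gives $n\int_B\bar\mu_Q^2\,\omega\,dP\le d+2\log(1/\nu_Q)$. Averaging over $Q$ and using $\omega\ge2\kappa$,
$$\sum_Q\nu_Q\int_B\bar\mu_Q^2\,dP\lesssim\frac{d+\ell}n .$$

Split $B$ according to whether $\bar\mu>t$. On the first part use $dQ/dP\le R$ and (7). On the second use Cauchy–Schwarz and (8). This gives
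$$\min_\mu\|\mu\mathbf 1_B\|_{\mathcal Q}\le\sum_Q\nu_Q\int_B\bar\mu_Q\,dQ\le R\int_{B\cap\{\bar\mu>t\}}\bar\mu\,dP+\sum_Q\nu_Q\Big(R\int_B\bar\mu_Q^2\,dP\Big)^{1/2}Q(\bar\mu\le t)^{1/2}$$
$$\lesssim\frac{Rd}{nt}+\Big(\frac{R(d+\ell)t^\alpha}n\Big)^{1/2}.$$
Choosing $t^{2+\alpha}=Rd^2/(n(d+\ell))$ proves (a).

(b) Put $x=d/n$. Since $\min_\mu\|\mu\mathbf 1_B\|_{\mathcal Q}\le R\int_B\bar\mu\,dP$, it is enough to bound this integral.

Suppose $\beta>1$. Put $t=x^{1/(2+\alpha+\alpha/\beta)}$ and $w=t^{\alpha/\beta}$, so that $x=t^{2+\alpha}w$. We bound the integral on three regions.

- On $\{\bar\mu\le t\}$ it is $O(t^{1+\alpha})$, by (8).
- On $\{\bar\mu>t,\ \omega>w\}$ it is at most $x/(tw)=t^{1+\alpha}$, by (7).
- On $\{\omega\le w\}$, Cauchy–Schwarz bounds it by $(x\int_{\omega\le w}\omega^{-1}dP)^{1/2}\lesssim(xw^{\beta-1})^{1/2}=t^{1+\alpha}$.

For the reverse bound, take $B\subseteq\{\omega\le w\}$ with $P(B)=c_1t^\alpha$, and the point mass at $\mu=t\mathbf 1_B+\mathbf 1_{B^c}$. Since $c_1\le1$, we have $\mu\in\mathcal M$ and $\Lambda_n\le d$. Also $\|\mu\mathbf 1_B\|_{\mathcal Q}\ge c_1t^{1+\alpha}$.

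Suppose $\beta<1$, and put $w=x^{1/(1+\beta)}$. Then
$$\int_B\bar\mu\,dP\le P(\omega\le w)+\Big(x\int_{\omega>w}\omega^{-1}dP\Big)^{1/2}\lesssim w^\beta .$$
The point mass at $\mu\equiv1$, with $B\subseteq\{\omega\le w\}$ and $P(B)=c_1w^\beta$, has $\Lambda_n\le d$ and gives the matching lower bound. ∎
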